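\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{asmp}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\BA}{\mathcal{B}_{\mathcal{A}}}
\newcommand{\Hav}{\mathcal{H}^{\mathrm{ave}}}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{On a Short Proof of Lie-Bracket Averaging\\ for a Class of Hybrid Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lie-bracket averaging replaces a system driven by large, fast oscillations with a time-invariant one. Abdelgalil and Poveda extended this method to well-posed hybrid inclusions whose flow map is periodic in two fast clocks and has a leading term with zero mean in the faster clock. Their proof composes two near-identity changes of coordinates and uses Lipschitz extensions and generalized Jacobians. We give a shorter proof that needs none of these tools. We sample an oscillatory solution every $\sqrt{\eps}$ units of flow time, where $\eps$ is the small parameter, and join the samples by line segments. One integration by parts and an average over the phases of the clocks show that this polygon solves a small inflation of the average system. Standard robustness properties then give both of their theorems: closeness of solutions on compact time domains when the average system has no finite escape times, and semi-global practical asymptotic stability when it has a uniformly asymptotically stable compact set. The proof requires less smoothness than the original one. We also correct the radius of the set of initial conditions in the printed statement of the first theorem.
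\end{abstract}

\section{Introduction}

Averaging is one of the basic tools for the study of oscillatory dynamics \cite{SVM}. When the amplitude of the oscillations grows like the square root of their frequency, the limiting motion involves Lie brackets of the oscillating vector fields \cite{KJ,Liu}. This effect underlies a large family of extremum seeking controllers \cite{Durr}, including some with two separate fast time scales \cite{AT}. Controllers that also use logic modes, timers, or resets are modeled as hybrid dynamical systems (HDS) \cite{GST,PT}.

First-order averaging for HDS was developed by Teel and Ne\v{s}i\'c \cite{TN}. They showed that each oscillatory solution lies near a solution of a slightly inflated average system, and then used the robustness of well-posed HDS. Abdelgalil and Poveda \cite{AP} carried out this plan at second order. They obtained a theorem on closeness of solutions \cite[Thm.~1]{AP} and a theorem on semi-global practical asymptotic stability \cite[Thm.~2]{AP}.

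To our knowledge, the proof in \cite{AP} is the only one available for these theorems. It builds three corrector functions, proves three lemmas about their regularity and the identities they satisfy, and extends them to globally Lipschitz functions. It then composes two changes of coordinates, differentiates them using generalized Jacobians, and follows the flows and the jumps through each of them. Recent work on nonsmooth second-order averaging for differential equations also rests on near-identity transformations \cite{AES}. Such constructions are needed to cancel the oscillations in the velocity \emph{at every instant}. However, a nearby solution of the inflated system can be built from much less information: it is enough to know the \emph{displacement} over short windows of time.

This observation leads to the following contributions.

(a) We prove both theorems of \cite{AP} from two elementary lemmas. Lemma~\ref{lem:window} shows that, on compact sets and over a window of length $\sqrt\eps$, the oscillatory flow makes approximately one Euler step of the average flow. Lemma~\ref{lem:polygon} shows that the polygon through these steps solves the inflated average system. The polygon restarts at the true state after each jump, so the jumps need no further estimates. The only results we import are general robustness properties of time-invariant HDS (Proposition~\ref{prop:robust}). They involve no averaging, and \cite{AP} imports them as well.

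(b) Since no second-order corrector is differentiated, the hypotheses can be weakened. The first derivatives of the leading term of the flow map, and the lower-order term itself, need only be continuous instead of locally Lipschitz (Remark~\ref{rem:smooth}).

(c) The printed statement of \cite[Thm.~1]{AP} allows initial conditions in a neighborhood of a compact set $K_0$ that is too large, and it is false in that form. Its proof treats initial conditions in $K_0$. We prove the theorem for a sufficiently small neighborhood of $K_0$ (Remark~\ref{rem:radius}).

The individual ideas have precedents. The reduction to an inflated system and the localization by a first exit time come from \cite{TN,AP}. Integration by parts is the classical way to make Lie brackets appear \cite{KJ,Liu,Durr}, and the primitive that we use is the first corrector of \cite{AP}. Freezing the state and comparing integrals over short intervals is a known approach to first-order averaging of differential equations; see \cite{Artstein} and \cite[Ch.~4]{SVM}. Interpolated sequences are treated as perturbed solutions in stochastic approximation \cite{BHS} and in the theory of hybrid simulators \cite{ST,GT}. Our contribution is to combine these ideas so that they replace the changes of coordinates.

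Section~\ref{sec:prelim} collects the background, and Section~\ref{sec:example} explains the idea on a scalar system. The theorems are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\cA}$ for the distance to a set $\cA$, $\B$ for the closed unit ball, and $\overline{\mathrm{con}}$ for the closed convex hull. The symbol $\partial_x$ denotes an ordinary partial Jacobian. A set-valued map is outer semicontinuous (OSC) relative to a closed set if its graph over that set is closed. It is locally bounded (LB) relative to that set if it maps compact subsets to bounded sets. A function $\beta:\R_{\ge0}^2\to\R_{\ge0}$ belongs to $\mathcal{KL}$ if $\beta(r,s)$ is nondecreasing in $r$, nonincreasing in $s$, and tends to zero when $r\to0^+$ with $s$ fixed and when $s\to\infty$ with $r$ fixed.

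\subsection{Hybrid Dynamical Systems}

\subsubsection{Model}
As in \cite{GST}, a HDS $\cH=(C,F,D,G)$ with state $\theta\in\R^n$ is a pair of constrained inclusions
\[
\theta\in C,\quad \dot\theta\in F(\theta);\qquad\qquad \theta\in D,\quad \theta^+\in G(\theta).
\]
It satisfies the \emph{basic conditions} if $C$ and $D$ are closed, $F$ is OSC and LB with nonempty convex values relative to $C$, and $G$ is OSC and LB with nonempty values relative to $D$.

\subsubsection{Properties of Solutions}
A \emph{hybrid time domain} is a finite or infinite union $\bigcup_{j\geq 0} I_j\times\{j\}$, where $I_j=[t_j,t_{j+1}]$ and $0=t_0\le t_1\le\cdots$. The last interval, if there is one, may be open on the right or unbounded. A \emph{hybrid arc} is a function $\theta$ on such a domain for which each $\theta(\cdot,j)$ is locally absolutely continuous.

\begin{definition}
A hybrid arc $\theta$ with $\theta(0,0)\in C\cup D$ is a \emph{solution} of $\cH$ if:
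\begin{enumerate}[(a)]
\item on each $I_j$ of positive length, $\theta\in C$ everywhere and $\dot\theta\in F(\theta)$ almost everywhere;
\item $\theta(t,j)\in D$ and $\theta(t,j+1)\in G(\theta(t,j))$ whenever $(t,j),(t,j+1)\in\dom\theta$.
\end{enumerate}
Solutions need not be maximal. The system has \emph{no finite escape times from $K_0$} if every solution that starts in $K_0$ and has a bounded domain is bounded.
\end{definition}

\begin{definition}
For $\delta>0$, the \emph{inflation} $\cH_\delta$ has the data
\begin{align*}
C_\delta&=C+\delta\B, & F_\delta(\theta)&=\overline{\mathrm{con}}\,F\big((\theta+\delta\B)\cap C\big)+\delta\B,\\
D_\delta&=D+\delta\B, & G_\delta(\theta)&=G\big((\theta+\delta\B)\cap D\big)+\delta\B.
\end{align*}
\end{definition}

Decreasing $\delta$ can only shrink the set of solutions of $\cH_\delta$.

\begin{definition}\label{def:close}
Two hybrid arcs $\theta_1,\theta_2$ are \emph{$(T,\rho)$-close} if each $(t,j)\in\dom\theta_1$ with $t+j\le T$ admits $(s,j)\in\dom\theta_2$ with $|t-s|\le\rho$ and $|\theta_1(t,j)-\theta_2(s,j)|\le\rho$, and the same holds with the two arcs interchanged.
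\end{definition}

\subsubsection{Stability Notions}
Let $\cA$ be a compact subset of an open set $\BA\subset\R^n$. A \emph{proper indicator} of $\cA$ on $\BA$ is a continuous function $\omega:\BA\to\R_{\ge0}$ that vanishes exactly on $\cA$ and has compact sublevel sets.

\begin{definition}
The set $\cA$ is \emph{uniformly asymptotically stable} (UAS) for $\cH$ with basin $\BA$ if each proper indicator $\omega$ admits $\beta\in\mathcal{KL}$ such that $\omega(\theta(t,j))\le\beta(\omega(\theta(0,0)),t+j)$ along all solutions that start in $\BA$. When $\BA=\R^n$, the set is \emph{uniformly globally asymptotically stable} (UGAS).
\end{definition}

We use the following known properties.

\begin{prop}\label{prop:robust}
Let $\cH$ satisfy the basic conditions.
\begin{enumerate}[(a)]
\item Suppose that $\cH$ has no finite escape times from a compact set $K_0$, and let $T,\rho>0$. Then the solutions of $\cH$ from $K_0$ are uniformly bounded for $t+j\le T$. Moreover, there is $\delta>0$ such that each solution of $\cH_\delta$ from $K_0+\delta\B$ is $(T,\rho)$-close to a solution of $\cH$ from $K_0$.
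\item Suppose that a compact set $\cA$ is UAS for $\cH$ with basin $\BA$, and let $\omega$ be a proper indicator. Then there is $\beta\in\mathcal{KL}$ with the following property. For each compact $K_0\subset\BA$ and each $\nu>0$, there is $\delta>0$ such that every solution $\theta$ of $\cH_\delta$ from $K_0$ stays in $\BA$ and satisfies
\begin{equation}\label{eq:KL}
\omega(\theta(t,j))\le\beta\big(\omega(\theta(0,0)),t+j\big)+\nu\qquad\forall\,(t,j)\in\dom\theta.
\end{equation}
\end{enumerate}
\end{prop}

Item (a) is \cite[Prop.~2]{TN} together with \cite[Prop.~6.34]{GST}, and item (b) is \cite[Lemma~7.20]{GST}. The basic conditions imply the well-posedness required there \cite[Thm.~6.30]{GST}. The same three results are invoked in \cite[Sec.~6]{AP}.

\section{Motivational Example}\label{sec:example}

This section is an informal guide, and the proofs do not depend on it. Consider a scalar version of the source seeking system in \cite[Sec.~3]{AP}:
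\begin{equation}\label{eq:toy}
\dot x=\eps^{-1}\sqrt2\cos\psi,\qquad \psi:=\tau_2+zJ(x),\qquad \dot\tau_2=\eps^{-2}.
\end{equation}
The cost $J$ is continuously differentiable, and the mode $z\in\{-1,0,1\}$ changes only at jumps. During flows,
\[
\frac{d}{dt}\big(x-\eps\sqrt2\sin\psi\big)=-2zJ'(x)\cos^2\psi .
\]
Hence the chord of the graph of $x$ over a window of length $h$ has slope
\[
\frac{x(s+h)-x(s)}{h}=-\frac1h\int_s^{s+h}2zJ'(x)\cos^2\psi\,dt+O(\eps/h).
\]
If $\eps\ll h\ll1$, then the last term is small, $x$ is almost constant on the window, and $2\cos^2\psi$ has mean close to one. The slope is therefore close to $-zJ'(x)$. Thus, although the velocity of $x$ has size $\eps^{-1}$, a polygon inscribed in the graph of $x$ follows a slightly perturbed switched gradient flow. We will apply this reasoning to the general case with $h=\sqrt\eps$.

\section{Second-Order Averaging for Hybrid Systems with Two Fast Clocks}\label{sec:main}

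The systems studied in \cite{AP} have a state $\theta=(x,z)\in\R^{n_1}\times\R^{n_2}=\R^n$, clocks $\tau=(\tau_1,\tau_2)\in\R^2_{\ge0}$, and dynamics
\begin{equation}\label{eq:sys}
\begin{aligned}
\theta\in C:&\qquad \dot x=\eps^{-1}\phi_1(\theta,\tau)+\phi_2(\theta,\tau),\qquad \dot z\in\Phi(z),\qquad \dot\tau=(\eps^{-1},\eps^{-2}),\\
\theta\in D:&\qquad \theta^+\in G(\theta),\qquad \tau^+=\tau.
\end{aligned}
\end{equation}
We say that a solution of \eqref{eq:sys} starts in a set if $\theta(0,0)$ belongs to it. The initial values of the clocks are always arbitrary.

\begin{asmp}\label{as:basic}
The sets $C$ and $D$ are closed. Relative to $C$, the map $(x,z)\mapsto\Phi(z)$ is OSC and LB with nonempty convex values. Relative to $D$, the map $G$ is OSC and LB with nonempty values.
\end{asmp}

\begin{asmp}\label{as:phi}
There are an open set $U\supset C$ and numbers $T_1,T_2>0$ such that, on $U\times\R^2_{\ge0}$:
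\begin{enumerate}[(a)]
\item \emph{Regularity:} $\phi_1$, $\phi_2$, $\partial_x\phi_1$, and $\partial_{\tau_1}\phi_1$ exist and are continuous, and $\phi_1$ is locally Lipschitz in $z$, locally uniformly in the other variables.
\item \emph{Periodicity:} $\phi_1$ and $\phi_2$ have period $T_1$ in $\tau_1$ and period $T_2$ in $\tau_2$.
\item \emph{Zero mean:} $\int_0^{T_2}\phi_1(\theta,\tau_1,s)\,ds=0$.
\end{enumerate}
\end{asmp}

\begin{remark}\label{rem:smooth}
These assumptions follow from those of \cite{AP}, with $U$ the interior of the inflated flow set used there. Only item (a) differs. In \cite{AP}, the continuous functions $\phi_1,\phi_2$ are locally Lipschitz in $z$, and $\phi_2,\partial_x\phi_1,\partial_{\tau_1}\phi_1$ are locally Lipschitz in $(x,\tau_1)$, the constants being uniform on compact sets. The difference quotients of $\phi_1$ in $(x,\tau_1)$ then converge locally uniformly, so their limits are jointly continuous. The converse implication fails: system \eqref{eq:toy} with $J(x)=|x|^{3/2}$ satisfies Assumption~\ref{as:phi}, but $\partial_x\phi_1$ is not locally Lipschitz.
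\end{remark}

We extend $\phi_1$ and $\phi_2$ periodically to $\tau\in\R^2$, and we set $Q:=[0,T_1]\times[0,T_2]$. Define
\[
u_1(\theta,\tau):=\int_0^{\tau_2}\phi_1(\theta,\tau_1,s)\,ds,\qquad
[u_1,\phi_1]_x:=(\partial_x\phi_1)u_1-(\partial_xu_1)\phi_1,
\]
and
\begin{equation}\label{eq:fbar}
\bar f(\theta):=\frac1{T_1T_2}\int_Q\Big(\phi_2+\tfrac12[u_1,\phi_1]_x\Big)(\theta,\tau)\,d\tau .
\end{equation}

\begin{definition}
The \emph{second-order average} of \eqref{eq:sys} is the HDS $\Hav=(C,F,D,G)$ with $F(\theta):=\{\bar f(\theta)\}\times\Phi(z)$.
\end{definition}

Since $\bar f$ is continuous, $\Hav$ satisfies the basic conditions. The first theorem compares \eqref{eq:sys} with $\Hav$ on compact time domains.

\begin{thm}\label{thm:close}
Let Assumptions~\ref{as:basic} and~\ref{as:phi} hold, and suppose that $\Hav$ has no finite escape times from a compact set $K_0$. For all $T,\rho>0$ there are $\delta,\eps^*>0$ such that, if $\eps\in(0,\eps^*]$ and $(\theta,\tau)$ is a solution of \eqref{eq:sys} from $K_0+\delta\B$, then $\theta$ is $(T,\rho)$-close to a solution of $\Hav$ from $K_0$.
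\end{thm}

\begin{remark}\label{rem:radius}
The statement of \cite[Thm.~1]{AP} has $K_0+\rho\B$ in place of $K_0+\delta\B$. This appears to be a misprint, because Steps 2 and 4 of its proof consider only solutions from $K_0$. The printed version cannot hold. Take $C=\R^2$, $D=\emptyset$, $\phi_1=0$, $\phi_2=x$, $\Phi=\{0\}$, and $K_0=\{0\}$. Every solution of $\Hav$ from $K_0$ is zero. For every $\eps$, the solution $\theta(t,0)=(\rho e^t,0)$ starts in $K_0+\rho\B$ and immediately leaves $\rho\B$. Theorem~\ref{thm:close} contains the version proved in \cite{AP}.
\end{remark}

For unbounded time domains we use the stability notion of \cite{TN,AP}.

\begin{definition}
A compact set $\cA\subset\BA$ is \emph{semi-globally practically asymptotically stable} (SGPAS) for \eqref{eq:sys} with respect to $\BA$ as $\eps\to0^+$ if each proper indicator $\omega$ admits $\beta\in\mathcal{KL}$ with the following property. For each compact $K_0\subset\BA$ and each $\nu>0$, there is $\eps^*>0$ such that \eqref{eq:KL} holds for all $\eps\in(0,\eps^*]$ and all solutions of \eqref{eq:sys} from $K_0$.
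\end{definition}

\begin{thm}\label{thm:stab}
Let Assumptions~\ref{as:basic} and~\ref{as:phi} hold. Every compact set that is UAS for $\Hav$ with basin $\BA$ is SGPAS for \eqref{eq:sys} with respect to $\BA$ as $\eps\to0^+$.
\end{thm}

We also recover the global statement \cite[Cor.~1]{AP}.

\begin{corollary}\label{cor:global}
Let Assumptions~\ref{as:basic} and~\ref{as:phi} hold, let $C\cup D$ be compact, and let the compact set $\cA$ be UGAS for $\Hav$. There is $\beta\in\mathcal{KL}$ such that, for each $\nu>0$ and all sufficiently small $\eps$, every solution of \eqref{eq:sys} satisfies \eqref{eq:KL} with $\omega=|\cdot|_\cA$.
\end{corollary}

\section{Analysis and Proofs}\label{sec:proofs}

Throughout this section, Assumptions~\ref{as:basic} and~\ref{as:phi} hold, $\eps\in(0,1]$, and
\[
h:=\sqrt\eps,\qquad\text{so that}\qquad \eps=o(h).
\]
The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\eps\to0^+$. The bounds that they represent depend only on the data of the system and on a compact set $K$. In particular, they are uniform over solutions, times, and values of the clocks. We omit the index $j$ inside an interval of flow.

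\subsection{Displacement over a Short Window}

\begin{lemma}\label{lem:window}
Let $K\subset\R^n$ be compact. If a solution of \eqref{eq:sys} flows with $\theta\in K\cap C$ on an interval $[s,t]$ of length at most $h$, then
\[
x(t)-x(s)=(t-s)\,\bar f(\theta(s))+o(h),\qquad \theta(t)-\theta(s)=O(h).
\]
\end{lemma}

\begin{proof}
By Assumption~\ref{as:phi}, the function $u_1$ is periodic in both clocks, locally Lipschitz, and has continuous partial derivatives in $(x,\tau)$, with $\partial_{\tau_2}u_1=\phi_1$ and $\partial_{\tau_2}\partial_xu_1=\partial_x\phi_1$. Continuous functions that are periodic in both clocks are bounded and uniformly continuous on $(K\cap C)\times\R^2$. This applies in particular to
\[
g:=\phi_2-(\partial_xu_1)\phi_1-\partial_{\tau_1}u_1 .
\]
The mean of $g(\theta,\cdot)$ over $Q$ is $\bar f(\theta)$, because $g$ differs from the integrand in \eqref{eq:fbar} by derivatives of periodic functions:
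\[
\phi_2+\tfrac12[u_1,\phi_1]_x-g=\tfrac12\,\partial_{\tau_2}\big((\partial_xu_1)u_1\big)+\partial_{\tau_1}u_1 .
\]

\emph{Step 1: Integration by parts.} Since $\Phi$ is LB, we have $\dot z=O(1)$. The function $w(r):=u_1(\theta(r),\tau(r))$ is absolutely continuous. For $r'$ near $r$, the value $w(r')$ differs from $u_1(x(r'),z(r),\tau(r'))$ by at most $L|z(r')-z(r)|$, where $L$ depends only on $K$ and the data. The ordinary chain rule, applied with $z$ frozen, therefore gives
\[
\dot w=(\partial_xu_1)(\eps^{-1}\phi_1+\phi_2)+\eps^{-1}\partial_{\tau_1}u_1+\eps^{-2}\phi_1+O(1)
\]
almost everywhere. Thus $\dot x-\eps\dot w=g+O(\eps)$. Since $w=O(1)$, integration yields
\[
x(t)-x(s)=\int_s^t g(\theta(r),\tau(r))\,dr+O(\eps).
\]
The same holds on every subinterval, so $\theta(r)-\theta(s)=O(h)$ for all $r\in[s,t]$. By uniform continuity of $g$, we may freeze the state in the integral:
\begin{equation}\label{eq:frozen}
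x(t)-x(s)=A(0)+o(h),\qquad\text{where}\quad A(\sigma):=\int_s^t g\big(\theta(s),\tau(r)+\sigma\big)\,dr,\quad\sigma\in Q.
\end{equation}

\emph{Step 2: Averaging over the phases.} A shift of the phases is almost a short delay. Given $\sigma\in Q$, choose $d\in[\eps\sigma_1,\,\eps\sigma_1+\eps^2T_2]$ with $d/\eps^2\equiv\sigma_2$ modulo $T_2$. Then $d=O(\eps)$. Extending $\tau(\cdot)$ as an affine function of time, we have
\[
\tau(r+d)=\tau(r)+(d/\eps,\,d/\eps^2)\equiv\tau(r)+\sigma+O(\eps)
\]
modulo the periods. Since $g$ is uniformly continuous and bounded,
\[
A(\sigma)=\int_{s+d}^{t+d}g(\theta(s),\tau(r))\,dr+o(h)=A(0)+O(d)+o(h)=A(0)+o(h),
\]
uniformly in $\sigma\in Q$. By Fubini's theorem and periodicity, the mean of $A$ over $Q$ is exactly $(t-s)\bar f(\theta(s))$. Hence $A(0)=(t-s)\bar f(\theta(s))+o(h)$, and \eqref{eq:frozen} gives the result.
\end{proof}

\subsection{The Inscribed Polygon}

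\begin{lemma}\label{lem:polygon}
Let $S\subset\R^n$, $\delta,R>0$, and $T\in(0,\infty]$. Suppose that all solutions of the inflation $\Hav_\delta$ from $S$ stay in $R\B$ for $t+j\le T$. Then there is $\eps^*>0$ such that, for each $\eps\in(0,\eps^*]$ and each solution $(\theta,\tau)$ of \eqref{eq:sys} from $S$, some solution $\tilde\theta$ of $\Hav_\delta$ has the domain $E:=\{(t,j)\in\dom\theta:\,t+j\le T\}$ and satisfies
\[
\tilde\theta(0,0)=\theta(0,0),\qquad |\tilde\theta-\theta|\le\delta\ \text{ on }E.
\]
\end{lemma}

\begin{proof}
Let $K:=(R+2\delta)\B$.

\emph{Step 1: Interpolation.} Consider any solution of \eqref{eq:sys} that satisfies $\theta\in K$ during flows. We define $\tilde\theta=(\tilde x,z)$ on the same domain, keeping the component $z$. If $I_j$ is a single point, set $\tilde x=x$ there. Otherwise, divide $I_j$ into the windows $[s,s+h)\cap I_j$ with $s=t_j,\,t_j+h,\,t_j+2h,\dots$, and on each nonempty window set
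\[
\tilde x(t):=x(s)+(t-s)v,\qquad
v:=\begin{cases}\big(x(s+h)-x(s)\big)/h & \text{if } s+h\in I_j,\\[2pt] \bar f(\theta(s)) & \text{otherwise.}\end{cases}
\]
Then $\tilde x$ is continuous and piecewise affine on each $I_j$, and $\tilde\theta(t_j,j)=\theta(t_j,j)$. By Lemma~\ref{lem:window}, on each window $v=\bar f(\theta(s))+o(1)$, and both $\theta(t)$ and $\tilde\theta(t)$ equal $\theta(s)+O(h)$. Since $\bar f$ is uniformly continuous on $K\cap C$, there is $\eps^*>0$, independent of the solution, such that for $\eps\le\eps^*$
\[
|\tilde\theta-\theta|\le\delta\ \text{ everywhere},\qquad |\dot{\tilde x}-\bar f(\theta)|\le\delta\ \text{ almost everywhere during flows}.
\]
During flows we have $\theta\in(\tilde\theta+\delta\B)\cap C$, and at jumps we have $\theta\in(\tilde\theta+\delta\B)\cap D$. In these two cases, respectively,
\begin{align*}
\tilde\theta&\in C_\delta, & \dot{\tilde\theta}&\in F(\theta)+\delta\B\subset F_\delta(\tilde\theta)\quad\text{almost everywhere},\\
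\tilde\theta&\in D_\delta, & \tilde\theta^+&=\theta^+\in G(\theta)\subset G_\delta(\tilde\theta).
\end{align*}
Thus $\tilde\theta$ is a solution of $\Hav_\delta$.

\emph{Step 2: The solution stays in $K$.} Let $\eps\le\eps^*$, and let $(\theta,\tau)$ start in $S$. Suppose that $|\theta|\ge R+2\delta$ somewhere on $E$, and stop the solution at the first such hybrid time (least $j$, then least $t$). By continuity, the stopped solution flows only in $K$. Step~1 and the hypothesis on $R$ give $|\theta|\le|\tilde\theta|+\delta\le R+\delta$ at the stopping time, a contradiction. Hence $\theta\in K$ on $E$, and Step~1 applies to the restriction of the solution to $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:close}}

Apply Proposition~\ref{prop:robust}(a) to $\Hav$ with $(T,\rho/2)$, and decrease the resulting $\delta$ so that $\delta\le\rho/2$. For $t+j\le T$, the solutions of $\Hav_\delta$ from $S:=K_0+\delta\B$ stay within $\rho/2$ of the set that $\Hav$ reaches from $K_0$ in hybrid time at most $T+\rho/2$. This set is bounded, so Lemma~\ref{lem:polygon} applies and provides $\eps^*$.

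Let $\eps\le\eps^*$, let $(\theta,\tau)$ be a solution of \eqref{eq:sys} from $S$, and let $\tilde\theta$ be given by the lemma. By the choice of $\delta$, the arc $\tilde\theta$ is $(T,\rho/2)$-close to a solution $\bar\theta$ of $\Hav$ from $K_0$. The domain of $\tilde\theta$ is the part of $\dom\theta$ where $t+j\le T$, and $|\tilde\theta-\theta|\le\rho/2$ there. The triangle inequality gives both conditions of Definition~\ref{def:close}, so $\theta$ and $\bar\theta$ are $(T,\rho)$-close. \qed

\subsection{Proofs of Theorem~\ref{thm:stab} and Corollary~\ref{cor:global}}

Let $\cA$ be UAS for $\Hav$ with basin $\BA$. Fix a proper indicator $\omega$, and take $\beta$ from Proposition~\ref{prop:robust}(b). Given a nonempty compact set $K_0\subset\BA$ and $\nu>0$, take the $\delta$ that this proposition assigns to $(K_0,\nu/2)$. All solutions of $\Hav_\delta$ from $K_0$ stay in the compact set
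\[
\Omega:=\Big\{p\in\BA:\ \omega(p)\le\beta\big(\max\nolimits_{K_0}\omega,\,0\big)+\nu\Big\}.
\]
Decrease $\delta$ so that $q\in\BA$ and $\omega(q)\le\omega(p)+\nu/2$ whenever $p\in\Omega$ and $|q-p|\le\delta$. Lemma~\ref{lem:polygon}, with $S=K_0$ and $T=\infty$, provides $\eps^*$. For $\eps\le\eps^*$ and any solution of \eqref{eq:sys} from $K_0$, the arc $\tilde\theta$ has the same domain and initial value as $\theta$. Therefore
\[
\omega(\theta(t,j))\le\omega(\tilde\theta(t,j))+\frac\nu2\le\beta\big(\omega(\theta(0,0)),t+j\big)+\nu
\]
on $\dom\theta$. This proves Theorem~\ref{thm:stab}. Corollary~\ref{cor:global} is the case $\BA=\R^n$, $\omega=|\cdot|_\cA$, and $K_0=C\cup D$. \qed

\section{Conclusions}\label{sec:concl}

The Lie-bracket averaging theorems of \cite{AP}, with the correction in Remark~\ref{rem:radius}, follow from one estimate on the displacement over a short window, linear interpolation, and the robustness of the average system. The estimate involves no jumps, and the interpolation uses the oscillatory dynamics only through the estimate. Lemma~\ref{lem:polygon} and the two deductions from it can therefore be reused for other flow maps that satisfy the conclusion of Lemma~\ref{lem:window} with a continuous $\bar f$. The theorems assert no rate of convergence, and we have not sought one. The changes of coordinates in \cite{AP} have size $O(\eps)$, whereas the polygon is only shown to lie within $O(\sqrt\eps)$ of the solution, so the former may remain preferable for quantitative estimates.

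\end{document}
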